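# Sharp sparsity thresholds for Lasso adjustment in randomized block experiments and rerandomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso allows many baseline covariates to be used in the analysis of a blocked or rerandomized experiment. Zhu, Liu and Yang (2025) proved that their Lasso-adjusted estimator of the average treatment effect has the normal limit of an oracle when $s\log p=o(\sqrt n)$, where $s$ of the $p$ covariates are relevant and there are $n$ units. We determine how far this conclusion extends for the same estimator, without sample splitting or an outcome model. Under a sparse eigenvalue condition, with bounded covariates and the usual penalty level, it holds whenever $s=o(\sqrt n)$ and $s\log p=o(n)$. For polynomially growing $p$, the estimator remains asymptotically normal with the oracle variance whenever $s^3\log p=o(n^2)$, after a nonrandom shift of order at most $s/n$. The shift is negligible in balanced experiments with little effect heterogeneity. Explicit populations show that both thresholds are exact, including the logarithm in the second. They also show that the original threshold cannot be improved under the original design condition alone.

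## 1. Introduction

Baseline covariates can improve the precision of a randomized experiment at two stages. The designer can balance a few of them by blocking, by rerandomization (Morgan and Rubin, 2012), or by both (Wang, Wang and Liu, 2023). The analyst can then remove the remaining imbalance by regression (Lin, 2013; Li and Ding, 2020; Liu and Yang, 2020). In the design-based framework these steps are justified by the randomization alone, with outcomes and covariates held fixed.

When covariates outnumber units, the regression must be regularized. Bloniarz et al. (2016) developed the design-based theory of Lasso adjustment for complete randomization. Zhu, Liu and Yang (2025), henceforth ZLY, treated stratified rerandomization with arbitrary block sizes and unequal propensity scores. Both papers require $s\log p=o(\sqrt n)$. Zhang, Wei and Liu (2026) have since carried the approach to network experiments.

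Other work avoids this requirement by changing the framework or the estimator. Wager et al. (2016) use randomly sampled units, with either a Gaussian model or cross-estimation. Su et al. (2023) decorrelate fitting from evaluation, and Lu et al. (2025) and Kakehi (2026) use conditional cross-fitting. These methods tolerate much denser models. For the full-sample estimator in a fixed population, however, $s\log p=o(\sqrt n)$ is, to our knowledge, still the best available condition.

Two questions remain. First, least squares adjustment for $s$ given covariates has bias of order $s/n$ (Lei and Ding, 2021), and it is unclear whether selecting them must cost a further factor $\log p$. Second, it is unclear what happens to the distribution of the estimator once its bias is no longer negligible.

This paper answers both questions. The table gives the results for bounded covariates, polynomially growing $p$, and penalties of order $\sqrt{\log p/n}$.

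| Sparsity | Limit of the ZLY estimator | Proved in | Failure at the boundary |
|---|---|---|---|
| $o(\sqrt n/\log p)$ | Oracle normal law | ZLY, Theorem 1 | Theorem 4(a) |
| $o(\sqrt n)$ | Oracle normal law | Theorem 1 | Theorem 4(b) |
| $o(n^{2/3}/\log^{1/3}p)$ | Oracle normal law after a nonrandom shift | Theorem 2 | Theorem 4(c) |

The last two rows assume bounded sparse eigenvalues, which is stronger than the cone condition in Theorem 1 of ZLY. Theorem 4(a) shows that some additional assumption is unavoidable. Theorem 1 also admits a larger approximation error than before, and a data-dependent choice of the penalty within a window.

Section 2 sets out the framework. Section 3 recalls the estimator and states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material, which follows the references.

## 2. Framework and notation

### 2.1 Randomized block experiments

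There are $n$ units in $M$ blocks, and $i\in[m]$ means that unit $i$ lies in block $m$. Of the $n_{[m]}$ units in block $m$, a uniformly chosen set of $n_{[m]1}$ receives treatment ($Z_i=1$), and the other $n_{[m]0}$ receive control ($Z_i=0$). Blocks are randomized independently. Put $\pi_{[m]}=n_{[m]}/n$, $e_{[m]z}=n_{[m]z}/n_{[m]}$ and $n_z=\sum_m n_{[m]z}$. For $i\in[m]$, put $e_{iz}=e_{[m]z}$ and $\nu_i=n_{[m]}/(n_{[m]}-1)$.

Unit $i$ has fixed potential outcomes $Y_i(0),Y_i(1)$, and we observe $Y_i=Y_i(Z_i)$. The target is the average treatment effect (ATE) $\tau=n^{-1}\sum_i\tau_i$, where $\tau_i=Y_i(1)-Y_i(0)$. The covariates $x_i\in\mathbb R^p$ are fixed and, without loss of generality, centered within blocks. We let $p\to\infty$ with $n$ and write $B=\max(1,\max_{i,j}|x_{ij}|)$. With bars denoting means within a block and arm, define
$$
\hat\tau_{\rm unadj}=\sum_m\pi_{[m]}(\bar Y_{[m]1}-\bar Y_{[m]0}),\qquad
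\hat\tau_x=\sum_m\pi_{[m]}(\bar x_{[m]1}-\bar x_{[m]0}).
$$

### 2.2 Stratified rerandomization

Let $\mathcal K$ index a fixed number $k\ge1$ of covariates, and fix $a\in(0,\infty]$. Stratified rerandomization conditions the design of Section 2.1 on
$$
\mathcal M_a=\{\hat\tau_{x,\mathcal K}^\top\operatorname{cov}(\hat\tau_{x,\mathcal K})^{-1}\hat\tau_{x,\mathcal K}\le a\}.
$$
The choice $a=\infty$ gives blocking alone, and $M=1$ gives rerandomization alone.

### 2.3 Notation

For a vector $u$, $u_J$ is its restriction to $J$ and $\|u\|_0$ is the size of its support. We call $u$ $D$-sparse if $\|u\|_0\le D$. For a positive semidefinite matrix $H$, put $\|u\|_H^2=u^\top Hu$. The $D$-sparse eigenvalues of $H$ are the extremes of $\|u\|_H^2$ over $D$-sparse unit vectors. Within-block population variances and covariances, with divisor $n_{[m]}-1$, are written $S^2_{[m]\,\cdot}$ and $S_{[m]\,\cdot\,\cdot}$. The letters $c$ and $C$ denote positive constants that are free of $n$ and may differ between occurrences.

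## 3. Sharp thresholds for Lasso adjustment

### 3.1 Lasso-adjusted ATE estimator and variance estimator

The estimators in this subsection are those of ZLY. Let
$$
V=n\operatorname{cov}(\hat\tau_x)=\frac1n\sum_i\frac{\nu_ix_ix_i^\top}{e_{i1}e_{i0}},\qquad
c_z=\frac1n\sum_i\frac{\nu_ix_iY_i(z)}{e_{iz}}.
$$
Let $\mathcal S\supset\mathcal K$ be the unknown set of relevant covariates, with $s=|\mathcal S|$. Define $\gamma(z)$ to equal $V_{\mathcal{SS}}^{-1}(c_z)_{\mathcal S}$ on $\mathcal S$ and zero elsewhere, and put $\gamma_{\rm proj}=\gamma(0)+\gamma(1)$. The oracle estimator and the approximation error are
$$
\check\tau_{\rm proj}=\hat\tau_{\rm unadj}-\hat\tau_x^\top\gamma_{\rm proj},\qquad
\delta_n=\max_z\|c_z-V\gamma(z)\|_\infty .
$$

The weighted outcomes and covariates are
$$
Y_i^\omega(z)=\frac{\sqrt{\nu_i(1-e_{iz})}}{e_{iz}}Y_i(z),\qquad
x_i^\omega(z)=\frac{\sqrt{\nu_i/(1-e_{iz})}}{e_{iz}}x_i .
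$$
Let $(\hat\alpha_z,\hat\gamma_z)$ be any minimizer of
$$
\frac1{2n_z}\sum_{i:Z_i=z}\{Y_i^\omega(z)-\alpha-x_i^\omega(z)^\top\gamma\}^2+\lambda_z\|\gamma\|_1 .
$$
With $\hat\gamma=\hat\gamma_0+\hat\gamma_1$, the Lasso-adjusted estimator is $\hat\tau_{\rm lasso}=\hat\tau_{\rm unadj}-\hat\tau_x^\top\hat\gamma$.

The variance estimator builds on Pashley and Miratrix (2021). Let $\mathcal A_f$ index the blocks with a single treated or a single control unit, and let $\mathcal A_c$ index the rest. Put $n_f=\sum_{\mathcal A_f}n_{[m]}$. For $m\in\mathcal A_f$, assume $n_f>2n_{[m]}$ and put $\omega_{[m]}=n_{[m]}^2/(n_f-2n_{[m]})$. For $R\in\mathbb R^n$, define
$$
\mathcal Q(R)=\sum_{m\in\mathcal A_c}\pi_{[m]}\sum_z\frac{s^2_{[m]R(z)}}{e_{[m]z}}
+\frac{n_f^2/n}{n_f+\sum_{\mathcal A_f}\omega_{[m]}}\sum_{m\in\mathcal A_f}\omega_{[m]}(\hat\tau_{R,[m]}-\hat\tau_{R,f})^2 .
$$
Here $s^2_{[m]R(z)}$ is the sample variance of $R$ in block $m$ and arm $z$, $\hat\tau_{R,[m]}$ is its difference in means in block $m$, and $\hat\tau_{R,f}=\sum_{\mathcal A_f}n_{[m]}\hat\tau_{R,[m]}/n_f$. The second term is omitted if $n_f=0$. Then
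$$
\hat\sigma^2_{\rm lasso}=\frac{n}{n-\|\hat\gamma\|_0}\mathcal Q\{(Y_i-x_i^\top\hat\gamma)_i\}.
$$
Its oracle counterpart is $\check\sigma^2=\mathcal Q\{(Y_i-x_i^\top\gamma_{\rm proj})_i\}$.

### 3.2 Theoretical properties

For $i\in[m]$, define the residuals
$$
\varepsilon_i^*(z)=Y_i(z)-\bar Y_{[m]}(z)-x_i^\top\gamma_{\rm proj},\qquad
\varepsilon_i^\omega(z)=Y_i^\omega(z)-\bar Y^\omega(z)-x_i^\omega(z)^\top\gamma(z),
$$
where $\bar Y_{[m]}(z)$ is a block mean and $\bar Y^\omega(z)$ is a mean over all units. The following conditions apply to $z=0,1$.

**Condition 1.** For some constant $\underline e>0$, every $e_{[m]z}$ is at least $\underline e$.

**Condition 2.** For some constant $L$, we have $\max_jn^{-1}\sum_ix_{ij}^4\le L$ and $n^{-1}\sum_i\varepsilon_i^\omega(z)^4\le L$. Also, $\max_i\varepsilon_i^*(z)^2=o(n)$.

**Condition 3.** The $\pi_{[m]}$-weighted averages of
$$
S^2_{[m]\varepsilon^*(z)}/e_{[m]z},\qquad S^2_{[m]\{\varepsilon^*(1)-\varepsilon^*(0)\}},\qquad S^2_{[m]x_{\mathcal K}}/e_{[m]z},\qquad S_{[m]x_{\mathcal K}\varepsilon^*(z)}/e_{[m]z}
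$$
converge. The first has a positive limit, $V_{\mathcal{KK}}$ has a positive definite limit, and
$$
\sigma^2_{\rm lasso}:=\lim_n\sum_m\pi_{[m]}\Big\{\frac{S^2_{[m]\varepsilon^*(1)}}{e_{[m]1}}+\frac{S^2_{[m]\varepsilon^*(0)}}{e_{[m]0}}-S^2_{[m]\{\varepsilon^*(1)-\varepsilon^*(0)\}}\Big\}>0 .
$$

**Condition 4.** For some constant $\phi\ge1$ and integers $K_n\to\infty$, the $K_ns$-sparse eigenvalues of $V$ lie in $[1/\phi,\phi]$.

**Condition 5.** The penalties are nonrandom and satisfy $\lambda_z\ge A(\sqrt{\log p/n}+\delta_n)$. Here $A\ge1$ is a sufficiently large constant depending only on $\underline e$ and $L$.

**Remark 1 (Comparison of conditions).** Conditions 1–3 follow from Conditions 1–3 and 6 of ZLY. Condition 5 is their lower bound on the penalty, up to the constant. Condition 4 is a sparse Riesz condition (Zhang and Huang, 2008), and it replaces their requirement that, for some $\xi>1$,
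$$
\|h_{\mathcal S}\|_1\le Cs\|Vh\|_\infty\quad\text{whenever}\quad\|h_{\mathcal S^c}\|_1\le\xi\|h_{\mathcal S}\|_1 .\tag{1}
$$
It is stronger than (1), although its upper bound follows from the bound on the largest eigenvalue of $V$ that ZLY impose for variance estimation. With $\lambda=\max(\lambda_0,\lambda_1)$, the condition of ZLY that we relax is
$$
s\lambda\sqrt{\log p}\to0 .\tag{2}
$$

**Theorem 1.** *Suppose that Conditions 1–5 hold and*
$$
s=o(\sqrt n),\qquad \min(B^2,s)\,s\lambda^2\to0 .\tag{3}
$$
*Then, under stratified rerandomization, $\hat\tau_{\rm lasso}-\check\tau_{\rm proj}=O_p(s/n+\lambda\sqrt{s/n})$, and*
$$
\{\sqrt n(\hat\tau_{\rm lasso}-\tau)\mid\mathcal M_a\}\xrightarrow{d}N(0,\sigma^2_{\rm lasso}).
$$
*The same holds if each $\lambda_z$ is replaced by any data-dependent value in $[\lambda_z,\bar K\lambda_z]$, for a fixed $\bar K\ge1$.*

Both parts of (3) follow from (2) and Condition 5. The limit is the one found by ZLY, so their efficiency comparisons with $\hat\tau_{\rm unadj}$, which involve only the oracle, continue to apply.

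**Remark 2 (Size of the improvement).** Take bounded covariates and the smallest penalty order allowed by Condition 5. Then (2) requires $s\log p=o(\sqrt n)$ and $s\sqrt{\log p}\,\delta_n\to0$. Condition (3) requires only $s=o(\sqrt n)$, $s\log p=o(n)$ and $\sqrt s\,\delta_n\to0$. If $\log p\asymp\sqrt n$, no $s\ge1$ satisfies (2), whereas (3) allows every $s=o(\sqrt n)$ when $\delta_n=0$. If $s\to\infty$ and $\delta_n\asymp s^{-\alpha}$, as for orthonormal covariates with coefficients of order $j^{-\alpha}$, the required decay falls from $\alpha>1$ to $\alpha>1/2$.

Beyond $\sqrt n$ the estimator can be biased. The next theorem shows that, over a polynomially larger range, its limit changes only in location.

**Theorem 2.** *Suppose that Conditions 1–5 hold, $B=O(1)$, $s\lambda^2\log^3n\to0$, and*
$$
s^3\lambda^2=o(n).\tag{4}
$$
*Then there are nonrandom $b_n=O(s/n)$ such that, under stratified rerandomization, $\hat\tau_{\rm lasso}=\check\tau_{\rm proj}+b_n+o_p(n^{-1/2})$. Consequently,*
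$$
\{\sqrt n(\hat\tau_{\rm lasso}-\tau-b_n)\mid\mathcal M_a\}\xrightarrow{d}N(0,\sigma^2_{\rm lasso}).
$$

**Corollary 1.** *In the setting of Theorem 2, let $e_{[m]1}=1/2$ for all $m$ and $\lambda_0=\lambda_1$. Put $\varsigma^2=\min_\alpha n^{-1}\sum_i(\sqrt{\nu_i}\,\tau_i-\alpha)^2$. If $s\varsigma^2\to0$, one may take $b_n=0$.*

The corollary covers constant effects with equal block sizes, including paired experiments. For arbitrary block sizes it covers the sharp null and all local alternatives with $\sum_i\tau_i^2=O(1)$. In these cases the conclusion of ZLY holds unchanged throughout the range of Theorem 2.

**Theorem 3.** *Suppose that the assumptions of Theorem 1 or Theorem 2 hold, and that $n^{-1}\sum_i\{Y_i(z)-x_i^\top\gamma_{\rm proj}\}^2=O(1)$ for $z=0,1$. Then, under stratified rerandomization,*
$$
\hat\sigma^2_{\rm lasso}=\check\sigma^2+o_p(1)\ge\sigma^2_{\rm lasso}-o_p(1).
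$$

Thus the normal confidence interval centered at $\hat\tau_{\rm lasso}$, with standard error $\hat\sigma_{\rm lasso}/\sqrt n$, is asymptotically conservative under Theorem 1 or Corollary 1, given this second moment bound.

### 3.3 Sharpness of the thresholds

**Theorem 4.** *Let $n$ run through powers of two. Take $p=n^2$, $k=1$, blocks of four units with two treated, and $\lambda_0=\lambda_1=A'\sqrt{\log p/n}$ for any sufficiently large constant $A'$. For every $\ell>0$, each of the following occurs for some sequence of populations that satisfies Conditions 1–3 and 5, with $B=O(1)$ and $\delta_n=0$.*

*(a) All assumptions of Theorem 1 of ZLY hold except (2), and $s\log p/\sqrt n\to\ell$. For some $c>0$,*
$$
P\{\sqrt n(\hat\tau_{\rm lasso}-\check\tau_{\rm proj})\le-c\mid\mathcal M_a\}\to1 .
$$

*(b) Condition 4 holds, $s/\sqrt n\to\ell$, and*
$$
\{\sqrt n(\hat\tau_{\rm lasso}-\tau)\mid\mathcal M_a\}\xrightarrow{d}N\big(-\sqrt{8/3}\,\ell,\ \sigma^2_{\rm lasso}\big).
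$$

*(c) Condition 4 holds, $s^3\lambda^2/n\to\ell$, and $Y_i(1)=Y_i(0)$ for all $i$. For an absolute constant $c_*>0$,*
$$
\{\sqrt n(\hat\tau_{\rm lasso}-\tau)\mid\mathcal M_a\}\xrightarrow{d}N\big(0,\ \sigma^2_{\rm lasso}+c_*^2\ell/12\big).
$$

Part (a) shows that (2) cannot be weakened to boundedness under (1) alone. Part (b) shows that $s=o(\sqrt n)$ in Theorem 1 and the order $s/n$ in Theorem 2 are optimal. Part (c) shows that (4) is optimal in Theorem 2 and in Corollary 1, since no centering can repair an inflated variance.

**Remark 3 (Origin of the two thresholds).** The rate $\lambda\sqrt s$ of the Lasso is caused by shrinkage. Shrinkage is nonrandom and $\hat\tau_x$ has mean zero, so this part of the error creates no bias. The random part has size $\sqrt{s/n}$ and creates a bias of order at most $s/n$. In part (c), many coefficients lie at the selection boundary, and the shrinkage error is concentrated on about $n/s$ units. The assignment of those units moves all the coefficients together, which makes the bias itself fluctuate.

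**Remark 4 (Proof techniques).** Comparing the Lasso with its noiseless version, through the coordinates where the noiseless subgradient is large, is an idea of van de Geer (2018), developed there for Gaussian linear models. We adapt it to a fixed population, where the score, the Gram matrix and the imbalance all depend on the same assignment. For Theorem 2 we express the adjustment error through a difference quotient of optimal values, a device familiar from statistical mechanics. We then bound the effect of swapping two assignments. Song (2025) also uses swaps to study regression adjustment. Working with optimal values lets us ignore how the selected set changes under a swap.

## 4. Discussion

Full-sample Lasso adjustment has two worst-case thresholds in blocked and rerandomized experiments. It can lose its centering at $s\asymp\sqrt n$, and it can lose the oracle variance at $s^3\lambda^2\asymp n$. The positive results require neither consistent variable selection nor a lower bound on the nonzero coefficients.

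These thresholds describe one estimator and are not minimax bounds. Theorem 4 identifies when a modification such as cross-fitting becomes necessary. We do not estimate $b_n$, so Theorem 2 yields confidence intervals only when the shift is negligible. Theorem 2 assumes bounded covariates, and our results do not cover cross-validation over penalties below the level in Condition 5.

---

# Supplementary Material

Section A collects probability inequalities and the known limit theory for the oracle. Section B proves the results of Section 3.

## A. Some preliminary results

### A.1 Asymptotic theory of the oracle estimator

**Proposition S1** (Wang, Wang and Liu, 2023; ZLY). *Under Conditions 1–3, $P(\mathcal M_a)\to P(\chi^2_k\le a)>0$ and*
$$
\{\sqrt n(\check\tau_{\rm proj}-\tau)\mid\mathcal M_a\}\xrightarrow{d}N(0,\sigma^2_{\rm lasso}).
$$
*Under the second moment bound in Theorem 3, also $\check\sigma^2\ge\sigma^2_{\rm lasso}-o_p(1)$.*

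This is Proposition S2 of ZLY applied to the outcomes $Y_i(z)-x_i^\top\gamma_{\rm proj}$, with $a=\infty$ for the variance statement. The limit is normal because $\mathcal K\subset\mathcal S$ makes $\check\tau_{\rm proj}$ uncorrelated with $\hat\tau_{x,\mathcal K}$.

Since $P(\mathcal M_a)$ stays away from zero, $O_p$ and $o_p$ bounds survive conditioning on $\mathcal M_a$. We therefore work under stratified randomization from now on.

### A.2 Inequalities for stratified randomization

Let $\epsilon\in\{-1,1\}^n$ have independent uniform entries, and let $\eta=\pm(Z-EZ)$.

**Lemma S1.** *Let $\mathsf N$ be a seminorm on $\mathbb R^n$ and $\sigma=\max_{\|u\|_2=1}\mathsf N(u)$. Then $E\mathsf N(\eta)\le2E\mathsf N(\epsilon)$, and for $x>0$,*
$$
P\{\mathsf N(\eta)>2E\mathsf N(\epsilon)+C\sigma\sqrt x\}\le e^{-x}.
$$

*Proof.* Let $Z'$ be an independent copy of $Z$ and let $\Psi$ be convex. Jensen's inequality gives $E\Psi(\eta)\le E\Psi(Z-Z')$.

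Given its support, $Z-Z'$ is a uniform balanced sign vector within each block. It can be generated by matching the support uniformly at random within blocks and orienting each pair by an independent sign. Given the matching, $Z-Z'=W_1+W_2$, where each $W_l$ is distributed as $\epsilon$ with a fixed set of coordinates set to zero. Convexity and Jensen's inequality then give
$$
E\Psi(\eta)\le\tfrac12E\Psi(2W_1)+\tfrac12E\Psi(2W_2)\le E\Psi(2\epsilon).
$$

Take $\Psi=\mathsf N$ and $\Psi=e^{t\mathsf N}$. Talagrand's inequality for convex Lipschitz functions (Ledoux, 2001) gives $Ee^{2t\mathsf N(\epsilon)}\le\exp\{2tE\mathsf N(\epsilon)+Ct^2\sigma^2\}$. Markov's inequality finishes the proof. ∎

In particular, let $u_1,\dots,u_n\in\mathbb R^D$ be fixed with $\max_jn^{-1}\sum_iu_{ij}^2\le W^2$, and put $\bar u=n^{-1}\sum_i\eta_iu_i$. For $x\ge1$ and fixed $J$,
$$
P\big(\|\bar u\|_\infty>CW\sqrt{x/n}\big)\le De^{-x},\qquad E\|\bar u_J\|_2\le2W\sqrt{|J|/n}.\tag{S1}
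$$
Integration gives $E\|\bar u\|_\infty\le CW\sqrt{\log(2D)/n}$.

The next lemma is the spectral gap inequality for random transpositions (Diaconis and Shahshahani, 1981), tensorized over blocks.

**Lemma S2.** *Let $Z^{ij}$ be $Z$ with entries $i$ and $j$ exchanged. For every real function $f$,*
$$
\operatorname{var}f(Z)\le\sum_m\frac1{2n_{[m]}}\sum_{i<j\in[m]}E\{f(Z^{ij})-f(Z)\}^2 .
$$

### A.3 Bounds for sparse quadratic forms

**Lemma S3** (Rudelson and Vershynin, 2008; see also Rauhut, 2010, Section 8). *Let $X_1,\dots,X_n\in\mathbb R^{p+1}$ have entries bounded by $W$, and let $n,p\ge2$ and $D\le n$. With suprema over $D$-sparse unit vectors,*
$$
E\sup_u\Big|\sum_i\epsilon_i(X_i^\top u)^2\Big|\le CW\sqrt{D\log p\,\log^3n}\ \sup_u\Big\{\sum_i(X_i^\top u)^2\Big\}^{1/2}.
$$

**Lemma S4.** *If $H$ is positive semidefinite with $(|J|+D)$-sparse eigenvalues in $[\phi_-,\phi_+]$, then for all $u$,*
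$$
\|u\|_H\ge\sqrt{\phi_-}\,\|u_J\|_2-\sqrt{\phi_+/D}\,\|u_{J^c}\|_1 .
$$

*Proof.* Following Bickel, Ritov and Tsybakov (2009), split $J^c$ into sets $J_1,J_2,\dots$ of size $D$ (the last possibly smaller), in decreasing order of $|u_j|$. Then $\sum_{l\ge2}\|u_{J_l}\|_2\le\|u_{J^c}\|_1/\sqrt D$. Apply the triangle inequality to $u_{J\cup J_1}+\sum_{l\ge2}u_{J_l}$. ∎

## B. Proofs of Theorems

### B.1 Notation and two lemmas

Except in Section B.6, we assume Conditions 1–5 and $\min(B^2,s)s\lambda^2\to0$, which hold in both Theorems 1 and 2. We take $n$ large.

Fix an arm $z$ and drop it from the notation. Put $I_i=1(Z_i=z)$, $e_i=e_{iz}$, $\eta_i=I_i-e_i$ and $\mu=n_z\lambda_z/n\in[\underline e\lambda_z,\lambda_z]$. Note that $n\mu^2\to\infty$. Index the intercept by $0$, and let
$$
X_i=(1,x_i^{\omega\top})^\top,\qquad w_i=\frac{(0,x_i^\top)^\top}{e_i(1-e_i)},\qquad\hat\Sigma=\frac1n\sum_iI_iX_iX_i^\top .
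$$
Then $\Sigma=E\hat\Sigma=\operatorname{diag}(n_z/n,V)$ satisfies Condition 4, after enlarging $\phi$. Moreover,
$$
\hat\Sigma\preceq\Sigma/\underline e,\qquad\sum_i\{(X_i^\top u)^2+(w_i^\top u)^2\}\le Cn\|u\|_\Sigma^2\quad\text{for all }u.\tag{S2}
$$

Write $\theta=(\alpha,\gamma)$. The population Lasso $\theta^\circ=(\alpha^\circ,\beta)$ is a minimizer of
$$
\frac1{2n}\sum_ie_i(Y_i^\omega-X_i^\top\theta)^2+\mu\|\gamma\|_1 .
$$
Put $v=\beta-\gamma(z)$ and $r_i=Y_i^\omega-X_i^\top\theta^\circ$. The optimality conditions read $n^{-1}\sum_ie_iX_ir_i=\mu\zeta$, where $\zeta_0=0$ and $(\zeta_j)_{j\ge1}$ is a subgradient of $\|\cdot\|_1$ at $\beta$. Define the nonrandom set
$$
T=\{0\}\cup\{j:|\zeta_j|>1/2\},
$$
which contains the support of $\theta^\circ$. Let
$$
g=\frac1n\sum_i\eta_iX_ir_i,\qquad q=\frac1n\sum_i\eta_iw_i=(2z-1)(0,\hat\tau_x^\top)^\top,\qquad\rho=\|g_T\|_2+\|q_T\|_2 .
$$

For $t\in[0,1]$, define the tilted objective
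$$
F_t(\theta)=\frac1{2n}\sum_iI_i(Y_i^\omega-X_i^\top\theta)^2+\mu\|\gamma\|_1-t\,q^\top(\theta-\theta^\circ).
$$
Write $\hat\theta_t=\theta^\circ+h_t$ for a minimizer, with $\hat\theta_0=(\hat\alpha_z,\hat\gamma_z)$. The next two lemmas are proved in Section B.7.

**Lemma S5.** *(i) We have $\|v\|_1\le Cs\mu$, $\|v\|_V^2\le Cs\mu^2$ and $|T|\le d$, where $d$ is a constant integer multiple of $s$.*

*(ii) We have $r_i=r_i^*-x_i^{\omega\top}v$, where $n^{-1}\sum_ir_i^{*4}\le C$.*

*(iii) We have $P(\|g\|_\infty+\|q\|_\infty>\mu/8)=O(p^{-6})$, and $E(\|g_J\|_2+\|q_J\|_2)\le C\sqrt{|J|/n}$ for every fixed $J$.*

**Lemma S6.** *Suppose $\|g\|_\infty+\|q\|_\infty\le\mu/4$. Then $F_t$ has a minimizer, and every choice of $h=h_t$ satisfies*
$$
\|h\|_{\hat\Sigma}^2+\frac\mu4\|h_{T^c}\|_1\le\rho\|h_T\|_2,\qquad
\min(\|h_{T^c}\|_0,K_ns)\le\frac{C\|h\|^2_{\hat\Sigma}}{\mu^2}.\tag{S3}
$$
*If also $\|h\|^2_{\hat\Sigma}\ge c\|h_T\|_2^2$, then*
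$$
\|h_T\|_2^2+\|h\|_{\hat\Sigma}^2+|q^\top h|\le C\rho^2 .\tag{S4}
$$
*These statements remain true if $T$ is enlarged.*

The vector $v$ is nonrandom, so $E(\hat\tau_x^\top v)^2=\|v\|_V^2/n$. Therefore
$$
\hat\tau_x^\top\{\hat\gamma_z-\gamma(z)\}=(2z-1)q^\top h_0+O_p(\lambda\sqrt{s/n}).\tag{S5}
$$
The left sides for $z=0,1$ add up to $\check\tau_{\rm proj}-\hat\tau_{\rm lasso}$, and the remainder is $o_p(n^{-1/2})$.

### B.2 Proof of Theorem 1

**Step 1 (Nonrandom penalties).** Let $h=h_0$ and $\Delta=\hat\Sigma-\Sigma$. By Lemma S5, the hypothesis of Lemma S6 holds with probability tending to one, and $\rho=O_p(\sqrt{d/n})$. On that event, (S3) gives $\|h_{T^c}\|_1\le(4\rho/\mu)\|h_T\|_2$. Since $\rho/(\mu\sqrt d)=o_p(1)$, Lemma S4 with $J=T$ and $D=d$ yields
$$
\|h\|_\Sigma\ge\{\phi^{-1/2}-o_p(1)\}\|h_T\|_2 .
$$

By Condition 2 and (S1), the Frobenius norm $\|\Delta_{TT}\|_F$ is $O_p(d/\sqrt n)$, and $\max_{j,l}|\Delta_{jl}|=O_p(\mu)$. Hence
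$$
|h^\top\Delta h|\le\Big\{\|\Delta_{TT}\|_F+\max_{j,l}|\Delta_{jl}|\Big(\frac{8\rho\sqrt d}\mu+\frac{16\rho^2}{\mu^2}\Big)\Big\}\|h_T\|_2^2=O_p\Big(\frac d{\sqrt n}\Big)\|h_T\|_2^2 .
$$
As $d=o(\sqrt n)$, (S4) applies with probability tending to one. Together with (S3), it gives
$$
|q^\top h|+\|h\|_\Sigma^2=O_p(s/n),\qquad\|h_{T^c}\|_0=o_p(s).\tag{S6}
$$
The result follows from (S5) and Proposition S1.

**Step 2 (Data-dependent penalties).** We make these bounds uniform over $\mu'\in[\mu,\bar K\mu]$. Population solutions at $\mu'$ and $\mu''$ differ by a $2d$-sparse vector $u$. Monotonicity of subgradients gives $\|u\|_V^2\le|\mu'-\mu''|\,\|u\|_1$. By Condition 4, the path $\beta(\mu')$ is therefore unique and Lipschitz. Its derivative satisfies $\|\dot\beta\|_V\le C\sqrt s$ and $\|\dot\beta\|_1\le Cs$ almost everywhere.

Suppose $j\ge1$ belongs to $T(\mu')$ for some $\mu'$. By (S13) below,
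$$
|\{Vv(\mu)\}_j|+\int_\mu^{\bar K\mu}|(V\dot\beta)_j|\ge\mu/4 .
$$
For any set $J$ of at most $K_ns$ such indices, Minkowski's inequality and Condition 4 give $\sqrt{|J|}\,\mu/4\le C\sqrt s\,\mu$. Thus the union of the sets $T(\mu')$ has size $O(s)$. We use this union as $T$ and enlarge $d$ accordingly.

Next, $\dot g=-n^{-1}\sum_i\eta_iX_i\,x_i^{\omega\top}\dot\beta$. Inequalities (S1), (S14) below and (3) give
$$
E\!\int\|\dot g\|_\infty=o(\sqrt{\log p/n}),\qquad E\!\int\|\dot g_T\|_2=o(\sqrt{s/n}).
$$
Also, $E\int|\hat\tau_x^\top\dot\beta|\le C\mu\sqrt{s/n}$. So the hypothesis of Lemma S6, the bound on $\rho$, and (S5) hold uniformly in $\mu'$. Since $q$ and $\Delta$ do not depend on $\mu'$, so does (S6). ∎

### B.3 Proof of Theorem 2

Along those $n$ with $s<n^{1/3}$, Theorem 1 applies and we take $b_n=0$. Assume therefore that $p\ge s\ge n^{1/3}$. Since $n\lambda^2\ge1$, (4) implies $d=o(n^{2/3})$.

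**Step 1 (A good set of assignments).** Let $\mathcal G$ be the set of assignments for which
$$
\|g\|_\infty+\|q\|_\infty\le\mu/4,\qquad\rho\le C_1\sqrt{d/n},\qquad\|u\|^2_{\hat\Sigma}\ge\frac{\|u\|_2^2}{2\phi}\ \text{ for all }4d\text{-sparse }u .
$$
We claim that $P(\mathcal G^c)=O(n^{-2})$ for a large constant $C_1$. Lemma S5(iii) handles the first requirement.

For the second, let $u$ be a unit vector supported on $T$. Then $|X_i^\top u|\le C\sqrt d$ and $n^{-1}\sum_i(X_i^\top u)^2\le C$. Also, $|x_i^{\omega\top}v|\le Cd\mu$. Lemma S5(ii) and the Cauchy–Schwarz inequality give
$$
n^{-1}\sum_ir_i^2(X_i^\top u)^2\le C(\sqrt d+d^2\mu^2)=o(d/\log n).
$$
Hence $\|g_T\|_2$, viewed as a seminorm of $\eta$, has $\sigma^2=o\{d/(n\log n)\}$. The same is true of $\|q_T\|_2$, for which $\sigma^2\le C/n$. Both have expectation $O(\sqrt{d/n})$ when $\eta$ is replaced by $\epsilon$. Apply Lemma S1 with $x=2\log n$.

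For the third, take $\mathsf N(\eta)=\sup_u|n^{-1}\sum_i\eta_i(X_i^\top u)^2|$, over $4d$-sparse unit vectors. Lemma S3 and (S2) give
$$
E\mathsf N(\epsilon)\le C\sqrt{d\log p\,\log^3n/n}=o(1),
$$
and $\sigma^2\le Cd/n=o(1/\log n)$. Lemma S1 completes the proof of the claim.

On $\mathcal G$, (S3) gives $\|(h_t)_{T^c}\|_1\le o(\sqrt d)\|(h_t)_T\|_2$. Lemma S4, applied to $\hat\Sigma$, then verifies the hypothesis of (S4). Thus, uniformly over $\mathcal G$ and $t\in[0,1]$,
$$
\|(h_t)_{T^c}\|_0\le\frac{Cd}{n\mu^2}\le d,\qquad\|h_t\|_2^2+|q^\top h_t|\le\frac{Cd}n .\tag{S7}
$$
The bound on $\|h_t\|_2$ uses the fact that $h_t$ is $2d$-sparse.

**Step 2 (A difference of optimal values).** From now on, $t=n^{-1/4}$. Let $J$ be the union of $T$ and the supports of $h_0$ and $h_t$. On $\mathcal G$,
$$
\|q_J\|_2^2\le\rho^2+|J\setminus T|\,\mu^2/16\le Cd/n .\tag{S8}
$$
Subtracting the optimality conditions for $F_t$ and $F_0$ gives $\|h_t-h_0\|^2_{\hat\Sigma}\le tq^\top(h_t-h_0)$. Hence
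$$
\|h_t-h_0\|_2\le Ct\sqrt{d/n}.\tag{S9}
$$

Define $G(Z)=(\min F_0-\min F_t)/t$ on $\mathcal G$, and $G(Z)=0$ elsewhere. Evaluating each objective at the minimizer of the other shows that $q^\top h_0\le G\le q^\top h_t$ on $\mathcal G$. So $|G|\le Cd/n$ everywhere, and on $\mathcal G$,
$$
|G-q^\top h_0|\le Ctd/n=o(n^{-1/2}).\tag{S10}
$$

**Step 3 (The effect of one swap).** Let $i$ and $j$ lie in the same block with $Z_i\ne Z_j$. Suppose $Z$ and $Z'=Z^{ij}$ both belong to $\mathcal G$, and mark quantities computed at $Z'$ with a prime. For $\iota\in\{0,t\}$,
$$
F'_\iota-F_\iota=\frac1n\sum_{l\in\{i,j\}}(I_l'-I_l)f_{l,\iota},\qquad
f_{l,\iota}(\theta)=\tfrac12(Y_l^\omega-X_l^\top\theta)^2-\iota\,w_l^\top(\theta-\theta^\circ).
$$
For each unit $l$, define
$$
R_l=1+|r_l-X_l^\top h_0|+|r_l-X_l^\top h_t|,\qquad D_l=|X_l^\top(h_t-h_0)|/t .
$$
These depend on $Z$ but not on the pair $(i,j)$.

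Write
$$
\min F'_\iota-\min F_\iota=(F'_\iota-F_\iota)(\hat\theta_\iota)-E_\iota,\qquad E_\iota=F'_\iota(\hat\theta_\iota)-F'_\iota(\hat\theta'_\iota)\ge0 .
$$
The vector $y=\nabla(F_\iota'-F_\iota)(\hat\theta_\iota)$ is a subgradient of $F'_\iota$ at $\hat\theta_\iota$, and $\|y\|_\infty\le C(R_i+R_j)/n$. By (S7), $u=\hat\theta'_\iota-\hat\theta_\iota$ is $3d$-sparse. Therefore
$$
E_\iota\le-y^\top u-\tfrac12\|u\|^2_{\hat\Sigma'}\le\sqrt{3d}\,\|y\|_\infty\|u\|_2-\frac{\|u\|_2^2}{4\phi}\le\frac{Cd(R_i^2+R_j^2)}{n^2}.
$$
Also, $|f_{l,0}(\hat\theta_0)-f_{l,t}(\hat\theta_t)|\le t(R_lD_l+|w_l^\top h_t|)$. Combining these bounds,
$$
n|G(Z')-G(Z)|\le W_i+W_j,\qquad W_l=R_lD_l+|w_l^\top h_t|+\frac{CdR_l^2}{nt}.
$$

**Step 4 (Summing over units).** By (S2), (S7) and (S9),
$$
\sum_lD_l^2\le Cd,\qquad\max_lD_l\le Cd/\sqrt n,\qquad\sum_l(w_l^\top h_t)^2\le Cd .
$$
Next, $R_l\le1+2|r_l^*|+\tilde R_l$, where $\tilde R_l=2|x_l^{\omega\top}v|+|X_l^\top h_0|+|X_l^\top h_t|$. Lemma S5(i) and (S7) give $\max_l\tilde R_l\le Cd\mu$ and $\sum_l\tilde R_l^2\le Cnd\mu^2$. By the Cauchy–Schwarz inequality,
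$$
\sum_lR_l^2D_l^2\le C\sqrt n\Big(\sum_lD_l^4\Big)^{1/2}+Cd^3\mu^2\le C(d^{3/2}+d^3\mu^2),\qquad
\sum_lR_l^4\le Cn(1+d^3\mu^4).
$$
With $t^2=n^{-1/2}$ we obtain, uniformly on $\mathcal G$,
$$
\frac1n\sum_lW_l^2\le C\Big\{\frac{d^{3/2}}n+\frac{d^3\mu^2}n+\frac{d^2}{n^{3/2}}+\Big(\frac{d^3\mu^2}n\Big)^{3/2}(d\mu^2)^{1/2}\Big\}=o(1).
$$

**Step 5 (Concentration).** Let $\bar G_z$ be a median of $G$, so that $|\bar G_z|\le Cd/n$. Let $\psi$ be $\sqrt n(G-\bar G_z)$ truncated to $[-1,1]$. When $Z$ and $Z^{ij}$ both lie in $\mathcal G$, the squared increment of $\psi$ is at most $2(W_i^2+W_j^2)/n$. Otherwise it is at most $4$, and this happens with probability at most $2P(\mathcal G^c)$. Lemma S2 gives
$$
\operatorname{var}\psi\le\sup_{\mathcal G}\frac1n\sum_lW_l^2+2nP(\mathcal G^c)\to0 .
$$
Zero is a median of $\psi$, so $\psi=o_p(1)$. By (S5) and (S10),
$$
\hat\tau_x^\top\{\hat\gamma_z-\gamma(z)\}=(2z-1)\bar G_z+o_p(n^{-1/2}).\tag{S11}
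$$
Take $b_n=\bar G_0-\bar G_1$ and apply Proposition S1. ∎

### B.4 Proof of Corollary 1

As before, assume $s\ge n^{1/3}$. The assignments $Z$ and $1-Z$ have the same law. The treated fit at $Z$ and the control fit at $1-Z$ use the same units, rows $X_i$, penalty and vector $q$. After a constant is absorbed into the intercept, their responses differ by a vector with mean square $2\varsigma^2$.

By the optimality conditions, the difference $u$ of the two fits satisfies $\|u\|^2_{\hat\Sigma}\le2\varsigma^2$. With probability tending to one, both fits are computed on their good sets. Then $u$ is $4d$-sparse, and (S8) bounds $q$ on its support. Hence
$$
|\hat\tau_x(Z)^\top\{\hat\gamma_1(Z)-\hat\gamma_0(1-Z)\}|\le C\varsigma\sqrt{s/n}=o(n^{-1/2}).
$$

Add (S11) for $z=1$ at $Z$ to (S11) for $z=0$ at $1-Z$, and use $\hat\tau_x(1-Z)=-\hat\tau_x(Z)$. This gives
$$
b_n=\hat\tau_x(Z)^\top\{\gamma(1)-\gamma(0)\}+o_p(n^{-1/2}).
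$$
Averaging this relation over $Z$ and $1-Z$ shows that $b_n=o(n^{-1/2})$. ∎

### B.5 Proof of Theorem 3

The function $\sqrt{\mathcal Q}$ is a seminorm. We first show that $\mathcal Q(R)\le C\|R\|_2^2/n$. For $m\in\mathcal A_c$, this follows from $n_{[m]}/(n_{[m]z}-1)\le2/\underline e$.

For $m\in\mathcal A_f$, we have $n_{[m]}\le1/\underline e$ and $n_f/(n_f-2n_{[m]})\le1+2n_{[m]}$. So the coefficient of $(\hat\tau_{R,[m]}-\hat\tau_{R,f})^2$ is at most $C/n$. The sum of these squares is at most $C\sum_{\mathcal A_f}\hat\tau^2_{R,[m]}\le C\|R\|_2^2$.

Lemma S5(i), with (S6) or (S7), gives $\|\hat\gamma\|_0=O_p(s)=o_p(n)$ and
$$
n^{-1}\sum_i\{x_i^\top(\hat\gamma-\gamma_{\rm proj})\}^2\le\|\hat\gamma-\gamma_{\rm proj}\|_V^2=o_p(1).
$$
Also, $\check\sigma^2=O(1)$ by the assumed second moment bound. The triangle inequality for $\sqrt{\mathcal Q}$ and Proposition S1 complete the proof. ∎

### B.6 Proof of Theorem 4

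**Step 1 (A common construction).** With blocks of four and equal allocation, $x_i^\omega=2\sqrt{8/3}\,x_i$, $Y_i^\omega=\sqrt{8/3}\,Y_i$ and $\mu=\lambda/2$. We specify the weighted variables directly.

Let $n=16N$, and divide the blocks into groups I–IV of $N$ blocks each. Within every block, let $\chi_i$ run through $(1,1,-1,-1)$ and $\chi_i'$ through $(1,-1,0,0)$. There are $p_0=O(n^{2/3})$ *main* covariates and $p-p_0$ *auxiliary* covariates. A covariate is said to have profile $H\in\mathbb R^N$ on a group if it equals $\sqrt8\,\chi_iH_m$ in block $m$ of that group.

- The main covariates have profiles on group I, specified below. They vanish elsewhere, except on group IV in part (c).
- The auxiliary covariates vanish outside group III. Their profiles are sign vectors whose Gram matrix, divided by $N$, has off-diagonal entries $o(1)$ and $\lceil s\log n\rceil$-sparse eigenvalues in $[1/2,2]$. Independent random signs have these properties with high probability (Baraniuk et al., 2008).

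Let $\mathcal K$ consist of one auxiliary covariate. Let $\gamma$ be supported on $s_0=s-1$ main covariates, with $\|\gamma\|_\infty\le8\mu$, and let $\mathcal S=\operatorname{supp}(\gamma)\cup\mathcal K$. Set
$$
Y_i^\omega(z)=x_i^{\omega\top}\gamma+\varepsilon_i(z),\qquad
\varepsilon_i(z)=\begin{cases}o_z&\text{in group I},\\ \chi_i-o_z&\text{in group II},\\0&\text{otherwise}.\end{cases}
$$
Here $o_1=1$. We take $o_0=-1$ in parts (a) and (b), and $o_0=1$ in part (c).

Then $c_z=V\gamma$, so $\gamma(z)=\gamma$, $\delta_n=0$ and $\varepsilon_i^\omega(z)=\varepsilon_i(z)$. The residual $\varepsilon_i^*(z)$ equals $\sqrt{3/8}\,\chi_i$ in group II and zero elsewhere. Conditions 1–3 and 5 hold, with $\sigma^2_{\rm lasso}=1/2$. The oracle error depends only on the assignment in group II, and $\mathcal M_a$ only on that in group III.

The main profiles are built from the columns $H_1,\dots,H_N$ of a Hadamard matrix. For block $m$ of group I, let $\xi_m=\sum_{i\in[m]}Z_i\chi_i$. These variables are independent and symmetric, with $|\xi_m|\le2$ and variance $4/3$. The variables $U_j=\sqrt{3/(4N)}\sum_m\xi_m(H_j)_m$ are therefore uncorrelated with unit variance.

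Let $\hat\Phi_J$ be the empirical distribution function of $(U_j)_{j\in J}$, and let $\Phi$ be the standard normal distribution function. The bivariate Berry–Esseen theorem (Bentkus, 2005) approximates the joint distribution function of each pair $(U_j,U_l)$, $j\ne l$, by that of two independent standard normals, within $Cn^{-1/2}$. Together with Hoeffding's inequality, this gives
$$
E\{\hat\Phi_J(y)-\Phi(y)\}^2\le C\min\big(|J|^{-1}+n^{-1/2},\ e^{-y^2/6}\big).\tag{S12}
$$
Suppose $|J|\ge c\sqrt n$. Then $\int(1+|y|)|\hat\Phi_J-\Phi|\,dy=O_p(n^{-1/5})$. So $|J|^{-1}\sum_Jf(U_j)=\int f\,d\Phi+O_p(n^{-1/5})$, uniformly over absolutely continuous $f$ with $|f'(y)|\le2(1+|y|)$.

**Step 2 (Removing the intercept and auxiliary covariates).** Put $\varkappa=\sqrt{2/(3n)}$ and
$$
\bar x=\frac1n\sum_iZ_ix_i^\omega,\quad u=\frac1n\sum_{i\in\rm I}Z_ix_i^\omega,\quad\hat V=\frac1n\sum_iZ_ix_i^\omega x_i^{\omega\top},\quad\bar\varepsilon=\frac1n\sum_iZ_i\varepsilon_i(1).
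$$
Then $\sqrt n\,\hat\tau_x=\bar x/\varkappa$ and $\bar\varepsilon=O_p(n^{-1/2})$. The entry of $u$ for a covariate with profile $H_j$ is $\varkappa U_j$. Write the treated coefficient vector as $\gamma+b$. Up to a constant, the objective is
$$
\tfrac14\alpha^2-\alpha\bar\varepsilon+\alpha\bar x^\top b+\big\{\tfrac12b^\top\hat Vb-u^\top b+\mu\|\gamma+b\|_1\big\}.
$$
Let $(\hat\alpha,\hat b)$ be a minimizer.

The original objective is bounded at $(\alpha,b)=(0,0)$, and group II alone contributes at least $(|\alpha|-2)_+^2/16$ to it. So $|\hat\alpha|$ is at most an absolute constant for large $n$. For large $A'$, (S1) shows that, with probability tending to one,
$$
|\hat\alpha|\,\|\bar x\|_\infty\le\mu/2,\qquad\varkappa\max_j|U_j|\le\mu/10 .
$$
We work on this event. The matrix $\hat V$ is block diagonal between the main and auxiliary covariates, and $u$ vanishes on the latter. Hence the auxiliary coefficients are zero, and we restrict all vectors to the main covariates.

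In each example below, $\hat V\succeq I/5$ and $\|u\|_\infty\le\mu/2$. The optimality conditions give $\|\hat V\hat b\|_\infty\le2\mu$, so $\|\hat b\|_2\le10\mu\sqrt{p_0}$. Since $\|\bar x\|_2=O_p(\sqrt{p_0/n})$,
$$
\hat\alpha=2(\bar\varepsilon-\bar x^\top\hat b)=O_p\{(1+p_0\mu)/\sqrt n\}.
$$
Let $\tilde b$ minimize the expression in braces. Strong convexity gives $\|\hat b-\tilde b\|_2\le5|\hat\alpha|\,\|\bar x\|_2$. Therefore
$$
\bar x^\top(\hat b-\tilde b)/\varkappa=O_p\{(1+p_0\mu)p_0/n\}=o_p(1).
$$

Put $\Gamma(Z)=\bar x^\top\tilde b/\varkappa$. The same reduction applies to the control arm, with $u$ replaced by $-o_0u$ and $\hat V$ evaluated at $1-Z$. In parts (a) and (b), $\hat V=V$ is nonrandom, so both arms have the same $\tilde b$. In part (c), the control fit at $Z$ is a treated fit at $1-Z$. Thus
$$
\sqrt n(\hat\tau_{\rm lasso}-\check\tau_{\rm proj})=o_p(1)+\begin{cases}-2\Gamma(Z)&\text{in (a) and (b)},\\ \Gamma(1-Z)-\Gamma(Z)&\text{in (c)}.\end{cases}
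$$

**Step 3 (Part (a)).** Let $s_0=\lfloor\ell\sqrt n/\log p\rfloor$ and $Q=\lceil n^{1/10}\rceil$. Choose distinct Hadamard columns $H_l,H_l',H_{lj}$ for $l\le s_0$ and $j\le Q$, and label the variables $U$ in the same way. Cluster $l$ contains one covariate with profile $H_l$ and coefficient $8\mu$. It also contains $Q$ covariates with profiles $2H_l+H_l'+H_{lj}$ and coefficient zero.

For a vector $b$, put $m_l=\sum_jb_{lj}$ and $P_l=b_l+2m_l$. Then
$$
b^\top Vb=\sum_l\Big(P_l^2+m_l^2+\sum_jb_{lj}^2\Big)\ge\frac{\|b\|_2^2}5,\qquad(Vb)_l=P_l,\qquad(Vb)_{lj}=2P_l+m_l+b_{lj}.
$$
Averaging over $j$ gives $|m_l|\le3\|Vb\|_\infty$, and so $|b_l|\le7\|Vb\|_\infty$. For a full vector $h\in\mathbb R^p$, the auxiliary block gives $|h_{\mathcal K}|\le\|Vh\|_\infty+o(1)\|h_{\mathcal S^c}\|_1$. Hence (1) holds for every fixed $\xi$. The remaining assumptions of ZLY, apart from (2), follow from Step 1.

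For $b=\tilde b$, with subgradient $\zeta$, the optimality conditions are
$$
P_l-\varkappa U_l=-\mu\zeta_l,\qquad 2(P_l-\varkappa U_l)+m_l-\varkappa U_l'+b_{lj}-\varkappa U_{lj}=-\mu\zeta_{lj}.
$$
Averaging over $j$ gives $|m_l|\le3.2\mu$, and then $|b_l|\le7.5\mu$. So $8\mu+b_l>0$ and $\zeta_l=1$. Averaging again gives $m_l\ge0.4\mu$.

Each $b_{lj}$ is the soft threshold at level $\mu$ of $\varkappa U_{lj}+2\mu-m_l+\varkappa U_l'$. These arguments differ by at most $0.2\mu$, and one exceeds $\mu$ because $m_l>0$. Hence $b_{lj}=\varkappa(U_{lj}-\vartheta_l)_+$ for some $\vartheta_l$.

Let $y=\sqrt{\log n}/10$, so that $1-\Phi(y)\ge n^{-1/100}$ for large $n$. By (S12), in all but $o_p(s_0)$ clusters, at least $n^{1/20}$ of the $U_{lj}$ exceed $y$. In such a cluster $\vartheta_l\ge y/2$, since otherwise $m_l\ge n^{1/20}\varkappa y/2>3.2\mu$. It follows that $\sum_jU_{lj}b_{lj}\ge0.2\mu y$. In the other clusters this sum is at least $-C\mu y$. Therefore
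$$
\Gamma=\sum_l\Big(U_lP_l+U_l'm_l+\sum_jU_{lj}b_{lj}\Big)\ge\{0.2-o_p(1)\}s_0\mu y-O_p(s_0\mu).
$$
Since $s_0\mu y$ has a positive limit and $s_0\mu\to0$, part (a) follows.

**Step 4 (Part (b)).** Take $p_0=s_0=\lfloor\ell\sqrt n\rfloor$ covariates, with profiles $H_1,\dots,H_{s_0}$ and coefficients $2\mu$. On these covariates $V=I$, so Condition 4 holds. The solution is $\tilde b_j=\varkappa U_j-\mu$. By (S12) and its consequence,
$$
\Gamma=\varkappa\sum_jU_j^2-\mu\sum_jU_j=\varkappa s_0\{1+o_p(1)\}+O_p(\mu\sqrt{s_0})=\sqrt{2/3}\,\ell+o_p(1).
$$
Proposition S1 now gives part (b).

**Step 5 (Part (c)).** Take $p_0=s_0=\lfloor(\ell n/\lambda^2)^{1/3}\rfloor$ covariates, with profiles $H_1,\dots,H_{s_0}$ and coefficients $\mu/2$. In $N'=\lfloor n/s_0\rfloor$ blocks of group IV, let every main covariate equal $\chi_i'$. In such a block, let $t_m$ be the number of treated units among the first two. It has mean $1$ and variance $1/3$. Then
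$$
\hat V=I+\hat\kappa\,\mathbf 1\mathbf 1^\top/s_0,\qquad\hat\kappa=\frac{s_0}n\sum_mt_m .
$$
On the main covariates, $V=E\hat V$ has eigenvalues in $[1,2]$, so Condition 4 holds.

Let $\mathcal N=\sqrt{3/N'}\sum_m(t_m-1)$. This variable is asymptotically standard normal and changes sign when $Z$ is replaced by $1-Z$. Put $\varrho=\sqrt n/s_0$, so that $\varrho\to0$ and $n^{-1/5}=o(\varrho)$. Then
$$
\omega:=\frac{(\hat\kappa-1)\mu}{2\varkappa}=\varrho\big\{\sqrt{\ell/32}\,\mathcal N+o_p(1)\big\},\qquad\hat\kappa-1=o_p(\varrho).
$$

Define $\hat\Lambda(x)=s_0^{-1}\sum_j(U_j+x)_+$, and let $\hat x$ solve $x+\hat\kappa\hat\Lambda(x)=\omega$. The left side has slope at least one, and its value at zero tends in probability to $(2\pi)^{-1/2}$. So $|\hat x|\le1$ with probability tending to one. Substitution in the optimality conditions shows that
$$
(\gamma+\tilde b)_j=\varkappa(U_j+\hat x)_+,
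$$
with subgradient $\zeta_j=1+\varkappa\min(U_j+\hat x,0)/\mu\in[-1,1]$.

Let $\Lambda(x)=\int(y+x)_+\,d\Phi(y)$, so that $\Lambda'=\Phi$. By Step 1, uniformly over $|x|\le1$,
$$
\hat\Lambda(x)=\Lambda(x)+o_p(\varrho),\qquad\frac1{s_0}\sum_jU_j(U_j+x)_+=\Phi(x)+o_p(\varrho).
$$
Let $x_0$ be the unique root of $x+\Lambda(x)=0$, and put $c_*=\Phi'(x_0)/\{1+\Phi(x_0)\}$. Taylor expansion gives
$$
\hat x=x_0+\frac{\omega}{1+\Phi(x_0)}+o_p(\varrho),\qquad\Phi(\hat x)=\Phi(x_0)+c_*\omega+o_p(\varrho).
$$

Now $\bar x=u+u'\mathbf 1$, where $u'=O_p\{(ns_0)^{-1/2}\}$ comes from group IV. Hence
$$
\Gamma=\varkappa\sum_jU_j(U_j+\hat x)_++u's_0\hat\Lambda(\hat x)-\sqrt n\,\hat\tau_x^\top\gamma .
$$
The second term is $O_p(\sqrt{s_0/n})$. The third has mean zero and variance $\gamma^\top V\gamma\to0$. Since $\varkappa s_0=\sqrt{2/3}/\varrho$,
$$
\Gamma(Z)=\varkappa s_0\Phi(x_0)+c_*\sqrt{\ell/48}\,\mathcal N+o_p(1).
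$$
Thus $\Gamma(1-Z)-\Gamma(Z)=-c_*\sqrt{\ell/12}\,\mathcal N+o_p(1)$. The variable $\mathcal N$, the oracle error and the event $\mathcal M_a$ depend on different groups, so they are independent. This proves part (c). ∎

### B.7 Proofs of Lemmas S5 and S6

*Proof of Lemma S5.* (i) Omit the intercept coordinate of $\zeta$. The optimality conditions are
$$
Vv=\{c_z-V\gamma(z)\}-\mu\zeta,\qquad\text{with }\ \|c_z-V\gamma(z)\|_\infty\le\delta_n\le\mu/4,\tag{S13}
$$
provided $A\ge4/\underline e$. We have $\zeta^\top v\ge\|\beta\|_1-\|\gamma(z)\|_1\ge\|v_{\mathcal S^c}\|_1-\|v_{\mathcal S}\|_1$. Multiplying (S13) by $v$ therefore gives
$$
\|v\|_V^2+\tfrac34\mu\|v_{\mathcal S^c}\|_1\le\tfrac54\mu\|v_{\mathcal S}\|_1 .
$$
Lemma S4, with $J=\mathcal S$ and $D=\lceil12\phi^2s\rceil$, yields $\|v_{\mathcal S}\|_2\le2\sqrt\phi\,\|v\|_V$. The bounds on $\|v\|_V$ and $\|v\|_1$ follow.

By (S13), $|(Vv)_j|\ge\mu/4$ for $j\in T\setminus\{0\}$. Every $J\subset T\setminus\{0\}$ with $|J|\le K_ns$ thus satisfies
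$$
|J|\mu^2/16\le\|(Vv)_J\|_2^2\le\phi\|v\|_V^2\le Cs\mu^2 .
$$
Since $K_n\to\infty$, this forces $|T|\le Cs$.

(ii) Since $\sum_ie_ix_i^\omega=0$, the intercept equation gives $r_i^*=\varepsilon_i^\omega-n_z^{-1}\sum_le_l\varepsilon_l^\omega$. Apply Condition 2.

(iii) For any $u\in\mathbb R^p$,
$$
\max_j\frac1n\sum_iX_{ij}^2(x_i^{\omega\top}u)^2\le C\min\big(B^2\|u\|_V^2,\ \|u\|_1^2\big).\tag{S14}
$$
The first bound follows from (S2). The second follows from Condition 2 and the Cauchy–Schwarz and Minkowski inequalities. For $u=v$, the right side tends to zero. So the mean squares of $X_{ij}r_i$ and $w_{ij}$ over $i$ are eventually bounded by a constant depending only on $\underline e$ and $L$. Apply (S1) with $x=7\log p$, and take $A$ large. ∎

*Proof of Lemma S6.* The function $F_t$ is coercive because $q_0=0$ and $\|tq\|_\infty\le\mu/4$. Its optimality conditions are
$$
\hat\Sigma h=g+tq-\mu(\hat\zeta-\zeta),
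$$
where $\hat\zeta$ is a subgradient of the $\ell_1$ penalty at $\hat\theta_t$ and $\hat\zeta_0=0$. For every $j$, $(\hat\zeta_j-\zeta_j)h_j\ge0$. For $j\notin T$, we have $\theta_j^\circ=0$ and $|\zeta_j|\le1/2$, so $(\hat\zeta_j-\zeta_j)h_j\ge|h_j|/2$. Multiplying the display by $h$ gives the first inequality in (S3).

If $j\notin T$ and $h_j\ne0$, then $|\hat\zeta_j|=1$, and hence $|(\hat\Sigma h)_j|\ge\mu/4$. For any set $J$ of at most $K_ns$ such indices, (S2) gives
$$
|J|\mu^2/16\le\|(\hat\Sigma h)_J\|_2^2\le(\phi/\underline e)\|h\|_{\hat\Sigma}^2 .
$$
This proves the second inequality in (S3).

Finally, if $\|h\|_{\hat\Sigma}^2\ge c\|h_T\|_2^2$, then (S3) gives $\|h_T\|_2\le\rho/c$. Also,
$$
|q^\top h|\le\rho\|h_T\|_2+\tfrac\mu4\|h_{T^c}\|_1\le2\rho\|h_T\|_2 ,
$$
and (S4) follows. The argument uses only that $0\in T$ and $|\zeta_j|\le1/2$ outside $T$, so it applies to any larger set. ∎
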